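\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\F}{\mathcal F}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{A triple-logarithm law for the likelihood ratio in zero-inflated generalized extreme value regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-inflated generalized extreme value (GEV) regression relates a binary response to $d$ covariates when an unknown fraction of the subjects is immune. We ask what this model reports when the covariates have no effect. The immune fraction is constant and the parameter set is compact, with intercept in $[-A,A]$ and shape at most $\bar\tau$. We show that the likelihood ratio statistic converges to $\chi^2_d$ if $A\bar\tau<1$ and diverges otherwise, although for positive shapes the model is infinitely differentiable with bounded likelihood ratios. For covariates supported on a polytope, the statistic grows like $2d\log\log\log n$. We obtain its Gumbel limit, whose constant counts the flags of the polytope. For a strongly convex support with $d\ge2$, it grows like an explicit multiple of $\log\log n$. Whenever the statistic diverges, the fit attributes almost every zero to immunity, whatever the true immune fraction.
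\end{abstract}

\section{Introduction}

Binary data from health studies often include subjects who cannot experience the outcome. Zero-inflated binomial and logistic models for such data were developed in \cite{hall} and \cite{ddd11}, and recent existence and identifiability results for the logit link are given in \cite{tomo}. To handle rare events, Diop, Deme and Diop \cite{source} replace the logit link by the GEV link of \cite{wang}. They study identifiability with bounded covariates and compact sets of regression coefficients. For their dengue data they retain a model with one covariate and a constant immune fraction.

A first question about such a fit is whether the covariates matter at all. The parameters are not identified under this null hypothesis, but the existing theory suggests that compactness keeps the problem under control. For logistic regression with misclassified outcomes, of which zero-inflation is the one-sided case, Duan et al.\ \cite[Theorem 4.1]{duan} obtain the usual $\chi^2_d$ limit under regularity conditions. Finite limits also hold when the normalized scores form a Donsker class \cite{ls03}, under the uniform quadratic expansions of \cite{ekvall}, and for analytic models on compact parameter sets \cite{watanabe}.

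The familiar examples of divergence involve something unbounded: the mean of a normal mixture component \cite{hartigan,ls04}, the density ratios in gamma mixtures \cite{lps}, the weights of a neural network \cite{fukumizu}, or the dimension of the model \cite{zhang}. A triple logarithm appears in the worst-case bounds of \cite{chardon} for ordinary logistic regression. There the parameter is unbounded and the worst case is taken anew for each $n$.

The aim of this paper is to show that, for the zero-inflated GEV model, the statistic can diverge on a fixed compact parameter set under a fixed distribution, and to find exactly when and how. For example, with one covariate and $A\bar\tau>1$, the statistic $\Lambda_n$ satisfies
\[
\mathbb P(\Lambda_n-2\log\log\log n\le z)\longrightarrow
\exp\Big(-\frac{1+\bar\tau}{2\pi}\,e^{-z/2}\Big).
\]
We know of no earlier law of this kind for a smooth finite-dimensional model with a compact parameter set and bounded likelihood ratios.

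The cause is the combination introduced in \cite{source}. A GEV curve with shape $\tau>0$ reaches the value one at a finite point, where it is infinitely flat. Zero-inflation can bring this plateau down to the observed prevalence. A departure of size about $n^{-1/2}$ from the plateau is then close to an exponential function of the covariate, whose rate can be as large as $(\log n)^{1+\tau}$. These rates span about $\log\log n$ nearly independent scales, and maximizing over them gives the third logarithm.

Section \ref{sec:model} describes the model and the test. Section \ref{sec:threshold} gives the threshold for the chi-square limit, and Section \ref{sec:law} the behavior at and beyond it. Section \ref{sec:dengue} returns to the dengue fit, and Section \ref{sec:discussion} concludes.

\section{Model}\label{sec:model}

\subsection{The model set-up}

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)\in\mathbb R^d\times\{0,1\}$. Put
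\[
G_\tau(\eta)=(1-\tau\eta)_+^{-1/\tau}\quad(\tau\ne0),\qquad G_0(\eta)=e^\eta .
\]
When $\tau\eta\ge1$, this is $+\infty$ for $\tau>0$ and $0$ for $\tau<0$. A subject is susceptible with probability $\alpha$, and a susceptible subject is infected with probability
\[
\pi_\psi(x)=1-GEV(-a-b'x;\tau)=1-\exp\{-G_\tau(a+b'x)\},
\]
where $\psi=(\alpha,a,b,\tau)$. Thus $\mathbb P(Y=1\mid X=x)=p_\psi(x):=\alpha\pi_\psi(x)$. This function is continuous in $(\psi,x)$, and it is $C^\infty$ where $\tau>0$.

\subsection{The test procedure}

Let $L_n(\psi)=\prod_i p_\psi(X_i)^{Y_i}\{1-p_\psi(X_i)\}^{1-Y_i}$, and let $\hat\psi=(\hat\alpha,\hat a,\hat b,\hat\tau)$ be any maximizer of $L_n$ on a compact set $\Psi$. The likelihood ratio statistic for $H_0:b=0$ is
\[
\Lambda_n=2\log L_n(\hat\psi)-2\max_{\psi\in\Psi,\ b=0}\log L_n(\psi).
\]

\section{Threshold for the chi-square limit}\label{sec:threshold}

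We work under the following conditions.
\begin{description}
\item[A1] $X$ takes values in a compact convex set $K$ with $0$ in its interior. Its density $f$ is positive and Lipschitz on $K$.
\item[A2] $\Psi=I\times[-A,A]\times\mathcal B\times[\underline\tau,\bar\tau]$, where $I\subset(0,1)$ is a compact interval, $A>0$, $\mathcal B$ is a compact neighborhood of $0$ in $\mathbb R^d$, and $\underline\tau\le\bar\tau$.
\item[A3] The true parameter is $\psi_0=(\alpha_0,a_0,0,\tau_0)\in\Psi$. Both $\alpha_0$ and $p_0=\mathbb P(Y=1)$ are interior points of $I$.
\end{description}
Conditions \textbf{A1} and \textbf{A2} are versions, for continuous covariates, of the boundedness conditions of \cite{source}. A known shape, $\underline\tau=\bar\tau$, is allowed.

\begin{theorem}[Threshold]\label{th1}
Assume \textbf{A1}--\textbf{A3}.
\begin{enumerate}
\item[(i)] If $A\bar\tau<1$, then $\Lambda_n$ converges in distribution to $\chi^2_d$.
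\item[(ii)] If $A\bar\tau\ge1$, then $\Lambda_n\to\infty$ and $\hat\alpha\to p_0$ in probability. Moreover, with probability tending to one,
\[
\hat\tau>0,\qquad \min_K\pi_{\hat\psi}\ge1-n^{-1/4},\qquad |\hat b|\ge(2\log n)^{-1-\bar\tau}.
\]
\end{enumerate}
\end{theorem}

In case (ii), both the chi-square test and AIC prefer the irrelevant covariates to the null model with probability tending to one. The estimated slope cannot approach its true value $0$ faster than a power of $1/\log n$.

\subsection{Preliminary results}

Below, $c$ and $C$ are positive constants that may change from line to line. We write w.h.p.\ for ``with probability tending to one'' and $\log_k$ for the $k$-fold iterated logarithm. When $A\bar\tau\ge1$ we set
\begin{equation}\label{kappa}
\kappa=\begin{cases}1&\text{if }A\bar\tau=1,\\ 1+\bar\tau&\text{if }A\bar\tau>1.\end{cases}
\end{equation}
Let $P$ be the law of $X$. For a function $v$ on $K$, let $Pv$, $\sd(v)$ and $\|v\|$ be its mean, standard deviation and $L^2(P)$ norm, and let $v^\circ=(v-Pv)/\sd(v)$. For $\lambda\in\mathbb R^d$ put
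\[
t(x)=t_\lambda(x)=\lambda'x-\min_{\tilde x\in K}\lambda'\tilde x,\qquad m=m_\lambda=P(t\le1).
\]

\begin{lemma}\label{caps}
(a) We have $P(t\le s)\le C(1+s)^dm$ for $s\ge0$, and
$c(1+|\lambda|)^{-d}\le m\le C(1+|\lambda|)^{-1}$.
Moreover $P\{(1+t)^2e^{-t}\}\le Cm$ and $\|e^{-t}\|^2\ge cm$.

(b) Fix $s_0\in(0,1]$. If $\phi:[0,\infty)\to[0,1]$ satisfies $-2\le\phi'\le-1/2$ on $[0,s_0]$, then for $\lambda\ne0$,
\[
\sd\{\phi(t)\}\ge c\min(1,|\lambda|)\sqrt m,\qquad \|\phi(t)^\circ\|_\infty\le C/\sqrt m .
\]
\end{lemma}

\pf (a) For $s\ge1$, shrinking by the factor $1/s$ towards a zero of $t$ in $K$ maps $K\cap\{t\le s\}$ into $K\cap\{t\le1\}$. This gives the first bound, and taking $s=\max_Kt$ gives the lower bound on $m$. The upper bound holds because $K\cap\{t\le1\}$ lies in a slab of width $1/|\lambda|$. The last two claims follow by integration.

(b) By the same argument, the convex set $Q=K\cap\{t\le s_0\}$ has probability at least $cm$. On $Q$, the range of $t$ is $[0,\delta]$ with $\delta\asymp\min(1,|\lambda|)$. Shrink $Q$ by the factor $1/4$ towards a point where $t=0$, and also towards a point where $t=\delta$. The two images have probability at least $cm$, and the values of $\phi(t)$ on them are separated by at least $\delta/4$. Hence $\sd\{\phi(t)\}\ge c\delta\sqrt m$. The second bound follows because the oscillation of $\phi(t)$ on $K$ is at most $C\delta$. \eop

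We next reparametrize the model. Given $\psi$, let $g=\min_{x\in K}G_\tau(a+b'x)$, and if $0<g<\infty$ let $\lambda=g^{1+\tau}b$. If $G_\tau(\eta)=g$ and $s\ge0$, then $G_\tau(\eta+s)=gG_\tau(g^\tau s)$. Therefore
\begin{equation}\label{repar}
1-\pi_\psi=e^{-g}\phi_{g,\tau}(t_\lambda),\qquad
\phi_{g,\tau}(s)=\exp[-g\{G_\tau(s/g)-1\}].
\end{equation}
Put $g_*=p_0/2$. We have $\phi_{g,\tau}'(0)=-1$, and $|\phi_{g,\tau}''|\le C$ on a fixed interval $[0,s_0]$, uniformly in $g\ge g_*$ and $\tau\in[\underline\tau,\bar\tau]$. So Lemma \ref{caps}(b) applies uniformly to these functions, as well as to $e^{-s}$.

\begin{lemma}\label{link}
(a) For $0<\tau\le\bar\tau$, $g\ge1$ and $s\ge0$,
\[
|\phi_{g,\tau}(s)-e^{-s}|+|\phi_{g,\tau}'(s)+e^{-s}|\le Cg^{-1}e^{-s/2}.
\]
(b) If $A\bar\tau<1$, then $g$ and $\lambda$ are bounded on $\{\psi\in\Psi:g\ge g_*\}$.

\noindent(c) If $A\bar\tau\ge1$, then $|\lambda|\le Cg^\kappa$ on $\{\psi\in\Psi:g_*\le g<\infty\}$. Conversely, every pair $(g,\lambda)$ with $g\ge1$ and $|\lambda|\le cg^\kappa$ is attained in $\Psi$ with $\tau=\bar\tau$.
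\end{lemma}

\pf (a) Let $q=g\{G_\tau(s/g)-1\}$, so that $q\ge s$ by convexity. We have $-\phi_{g,\tau}'(s)=(1+q/g)^{1+\tau}e^{-q}$, read as $0$ when $q=\infty$. This differs from $e^{-q}$ by at most $Cg^{-1}e^{-q/2}$. Also
\[
0\le e^{-s}-e^{-q}\le e^{-s}\min(1,q-s)\le Cg^{-1}s^2e^{-s}.
\]
The last step is Taylor's formula if $s\le g/(2\bar\tau)$, and follows from $s^2/g\ge c$ otherwise.

(b) Since $0\in K$, we have $g\le G_\tau(A)$, which is finite and continuous in $\tau\in[\underline\tau,\bar\tau]$.

(c) The upper bound is immediate if $A\bar\tau>1$. Let $A\bar\tau=1$. For $\tau\le\bar\tau/2$, part (b) applies. For $\tau>\bar\tau/2$, since $0$ is interior to $K$,
\[
g^{-\tau}=1-\tau a-\tau\min_Kb'x\ge c|b|,
\]
so $|\lambda|\le Cg$. For the converse, take $b=g^{-1-\bar\tau}\lambda$ and $a=(1-g^{-\bar\tau})/\bar\tau-\min_Kb'x$. Then
\[
|a|\le(1-g^{-\bar\tau})/\bar\tau+C|b|.
\]
Here $|b|\le c$ if $A\bar\tau>1$, and $|b|\le cg^{-\bar\tau}$ if $A\bar\tau=1$. In both cases $b\in\mathcal B$ and $|a|\le A$ when $c$ is small. \eop

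Let $\sigma^2=p_0(1-p_0)$ and $\xi_i=(p_0-Y_i)/\sigma$. These variables are bounded, have mean zero and variance one, and are independent of the $X_i$. Define
\[
W_n(v)=n^{-1/2}\sum_i\xi_iv(X_i),\qquad w_\lambda=(e^{-t_\lambda})^\circ,\qquad
T_n(R)=\max_{1\le|\lambda|\le R}W_n(w_\lambda).
\]
Half-spaces $H$ form a Vapnik--Chervonenkis class, so the classes $\{\xi1_H\}$, $\{\xi x_j1_H\}$ and $\{\xi^21_H\}$ are Donsker \cite{vdvw}. If $v$ is a bounded monotone function of a linear form, the upper level sets of its positive and negative parts are half-spaces. Integrating over the levels gives, uniformly in all such $v$,
\begin{equation}\label{ridge}
\begin{gathered}
|W_n(v)|+|W_n(x_jv)|\le O_P(1)\|v\|_\infty,\\
\Big|n^{-1}\sum_i\xi_i^2v(X_i)^2-\|v\|^2\Big|\le O_P(n^{-1/2})\|v\|_\infty^2 .
\end{gathered}
\end{equation}
In the next two lemmas, $A\bar\tau\ge1$ and $R_n$ is any fixed positive multiple of $(\log n)^\kappa$.

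\begin{lemma}\label{replace}
Uniformly in $0<\tau\le\bar\tau$, $g\ge\frac14\log n$ and $1\le|\lambda|\le R_n$,
\[
\frac{\sd\{\phi_{g,\tau}(t)\}}{\sd(e^{-t})}=1+O\Big(\frac1{\log n}\Big),\qquad
W_n\{\phi_{g,\tau}(t)^\circ\}=W_n(w_\lambda)+O_P\Big(\frac1{\sqrt{\log n}}\Big).
\]
\end{lemma}

\pf Let $D=\phi_{g,\tau}(t)-e^{-t}$. Lemmas \ref{caps} and \ref{link} give $\|D\|\le C\sqrt m/\log n$ and $\sd(e^{-t})\asymp\sqrt m$. This proves the first claim.

Half-spaces cut out at most $(n+1)^{d+1}$ subsets of the sample, and their empirical frequencies are $P(H)+O_P(n^{-1/2})$ uniformly. Hoeffding's inequality, applied conditionally on the $X_i$, and a union bound give
\[
|W_n(1_H)|\le O_P(\sqrt{\log n})\{P(H)+n^{-1/2}\}^{1/2}\quad\text{uniformly in }H.
\]
Since $m\ge cR_n^{-d}$, it follows that $|W_n(1_{\{t\le s\}})|\le O_P(\sqrt{m\log n})(1+s)^{d/2}$. Now use the identity $k(t)=-\int_0^\infty k'(s)1_{\{t\le s\}}ds$ with $k(s)=e^{-s}$ and with $k(s)=\phi_{g,\tau}(s)-e^{-s}$. We obtain
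\[
W_n(e^{-t})=O_P(\sqrt{m\log n}),\qquad W_n(D)=O_P(\sqrt{m/\log n}).
\]
Centering the two functions does not change these orders, because $W_n(1)=O_P(1)$. Dividing by the standard deviations gives the second claim. \eop

Let $W$ be the centered Gaussian process on $L^2(P)$ with covariance $P(v\tilde v)$, and let $T(R)=\max_{1\le|\lambda|\le R}W(w_\lambda)$. We use two standard consequences of the inequalities of Dudley and Borell \cite{vdvw}.
\begin{description}
\item[G1] Let $Z$ be a centered Gaussian process indexed by a subset of a cube of side $\ell\ge1$ in a fixed dimension. If $Z$ is $C$-Lipschitz in quadratic mean and has standard deviation at most $\delta\le1$, then $\mathbb E\sup|Z|\le C'\delta\sqrt{\log(2\ell/\delta)}$.
\item[G2] For $h>0$, the overall maximum of $N$ such processes with $\ell=1$ exceeds $h+C'$ with probability at most $Ne^{-h^2/2}$.
\end{description}
Put $u_\lambda=e^{-t_\lambda}/\|e^{-t_\lambda}\|$ and $\mu_\lambda=Pu_\lambda$. For $|\lambda|\ge1$, Lemma \ref{caps} gives
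\begin{equation}\label{center}
w_\lambda=\frac{u_\lambda-\mu_\lambda}{(1-\mu_\lambda^2)^{1/2}},\qquad
\mu_\lambda\le C|\lambda|^{-1/2},\qquad 1-\mu_\lambda^2\ge c,\qquad \|u_\lambda\|_\infty\le C|\lambda|^{d/2}.
\end{equation}

\begin{lemma}\label{couple}
There is a coupling under which $T_n(R_n)=T(R_n)+O_P(1/\log n)$. Moreover $T_n(R_n)=O_P(\sqrt{\log_2n})$, and $T_n(R_n)\to\infty$ in probability.
\end{lemma}

\pf We have $\partial u_\lambda/\partial\lambda_j=-\{x_j-P(x_ju_\lambda^2)\}u_\lambda$. Hence $\partial w_\lambda/\partial\lambda_j$ is a combination of $1$, $u_\lambda$ and $x_ju_\lambda$ with bounded coefficients. On $1\le|\lambda|\le R_n$, the process $W(w_\lambda)$ is therefore $C$-Lipschitz in quadratic mean, and by (\ref{ridge}) the gradient of $W_n(w_\lambda)$ is uniformly $O_P(R_n^{d/2})$. Restrict both maxima to a net of mesh $(\log n)^{-k}$, with $k$ large and fixed. This changes them by $O_P(1/\log n)$; for $W$, apply \textbf{G1} to the increments. The net has $N\le(\log n)^C$ points.

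Yurinskii's coupling \cite[Chapter 10]{pollard} states the following. A sum of independent centered vectors $\zeta_i\in\mathbb R^N$ can be placed within distance $3\delta$ of a centered Gaussian vector with the same covariance, outside an event of probability at most $C\varrho(1+|\log\varrho|/N)$, where $\varrho=N\delta^{-3}\sum_i\mathbb E|\zeta_i|^3$. On our net, with $\delta=1/\log n$, we have $\varrho\le(\log n)^Cn^{-1/2}$ by (\ref{center}). This proves the first claim, and \textbf{G1} gives the second.

The last claim uses the argument of \cite{hartigan} and \cite{fukumizu}. Each $w_\lambda$ is bounded, and $P|w_\lambda|\le C\mu_\lambda\to0$ as $|\lambda|\to\infty$. We can thus choose inductively an infinite sequence of functions $w_\lambda$ with pairwise inner products at most $1/2$. Slepian's inequality gives $T(R)\to\infty$. \eop

\subsection{Proof of Theorem \ref{th1}}

\textit{Step 1: expansion.} Put $r=r_\psi=(p_0-p_\psi)/\sigma$. Then
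\[
l_n(\psi):=\log\{L_n(\psi)/L_n(\psi_0)\}=\sum_i\log\{1+\xi_ir(X_i)\}.
\]
By (\ref{ridge}) and Taylor's formula, $2l_n(\psi)=2\sqrt nW_n(r)-n\|r\|^2+o_P(1)$, uniformly on $\|r\|_\infty\le n^{-2/5}$.

By \textbf{A3}, the null model contains the constant probability $\bar Y=n^{-1}\sum_iY_i$ w.h.p. Hence $2\max_{b=0}l_n=W_n(1)^2+o_P(1)$. For nonconstant $r$ with $\|r\|_\infty\le n^{-2/5}$, writing $r=Pr+\sd(r)r^\circ$ gives, uniformly,
\begin{equation}\label{quad}
\begin{split}
2l_n(\psi)-2\max_{b=0}l_n={}&W_n(r^\circ)^2-\{\sqrt n\sd(r)-W_n(r^\circ)\}^2\\
&-\{\sqrt nPr-W_n(1)\}^2+o_P(1).
\end{split}
\end{equation}
By (\ref{repar}), $r^\circ=\phi_{g,\tau}(t)^\circ$ and $\sd(r)=\alpha\sigma^{-1}e^{-g}\sd\{\phi_{g,\tau}(t)\}$.

\medskip\noindent\textit{Step 2: localization.} Take $\psi=\hat\psi$, so that $l_n(\psi)\ge0$. The inequality $\log(1+s)\le s-cs^2$ on $[-1,C]$ and (\ref{ridge}) give
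\begin{equation}\label{basic}
\|r\|^2\le O_P(n^{-1/2})\|r\|_\infty .
\end{equation}
The set $\{r_\psi:\psi\in\Psi\}$ is compact in the uniform norm and $f>0$ on $K$, so $\|r\|_\infty=o_P(1)$. In particular $g\ge\min_Kp_\psi\ge g_*$ w.h.p.

If $b=0$, then $\Lambda_n=0$. If $g\ge2\log n$, then $\|p_\psi-\alpha\|_\infty\le n^{-2}$, and comparison with the constant $\bar Y$ gives $\Lambda_n=o_P(1)$. Thus $\Lambda_n=o_P(1)$ outside the event
\[
E_n=\{b\ne0,\ g_*\le g<2\log n\}.
\]
On $E_n$, Lemmas \ref{caps} and \ref{link} give $1/m\le(\log n)^C$ and $\|r\|_\infty\le(\log n)^C\|r\|$. Then (\ref{basic}) yields $\|r\|_\infty\le n^{-2/5}$ w.h.p., and (\ref{quad}) yields
\begin{equation}\label{upper}
\Lambda_n\le\{W_n(r^\circ)_+\}^2+o_P(1)\quad\text{on }E_n.
\end{equation}
We also have $n^{-2/5}\ge\sd(r)\ge ce^{-g}\min(1,|\lambda|)\sqrt m$. Hence, w.h.p.\ on $E_n$,
\begin{equation}\label{alt}
g\le\tfrac14\log n\quad\Longrightarrow\quad|\lambda|\le n^{-1/10}.
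\end{equation}

\medskip\noindent\textit{Step 3: the case $A\bar\tau<1$.} Let $U_n=W_n(x-Px)$ and $Q_n=U_n'\operatorname{var}(X)^{-1}U_n$, which converges in distribution to $\chi^2_d$. Here $g$ is bounded, so $|\lambda|\le n^{-1/10}$ w.h.p.\ on $E_n$. Write $\phi_{g,\tau}(s)=1-s+k(s)$, where $k(0)=0$ and $|k'(s)|\le Cs$ near $0$. Integrating over the half-spaces $\{t>s\}$ shows that $\|k(t)\|$ and $W_n\{k(t)\}$ are $O_P(|\lambda|^2)$. Since $\sd(t)\asymp|\lambda|$,
\[
W_n(r^\circ)=W_n\{(-\lambda'x)^\circ\}+o_P(1)\le Q_n^{1/2}+o_P(1).
\]
So $\Lambda_n\le Q_n+o_P(1)$.

Conversely, fix $(a,\tau)=(a_0,\tau_0)$. Since $0<G_{\tau_0}(a_0)<\infty$, the submodel indexed by $(\alpha,b)$ is smooth near the interior point $(\alpha_0,0)$. Its scores span $\xi,\xi x_1,\dots,\xi x_d$. The usual expansion in this regular submodel gives $\Lambda_n\ge Q_n-o_P(1)$, which proves (i).

\medskip\noindent\textit{Step 4: the case $A\bar\tau\ge1$.} We claim that
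\begin{equation}\label{sandwich}
T_n\{c(\log n)^\kappa\}^2-o_P(1)\le\Lambda_n\le T_n\{C(\log n)^\kappa\}^2+o_P(1).
\end{equation}
For the lower bound, let $\lambda$ attain $T_*=T_n\{c(\log n)^\kappa\}$, and define $g$ by
\[
p_0\sigma^{-1}e^{-g}\sd(e^{-t_\lambda})=T_*/\sqrt n.
\]
Lemmas \ref{caps} and \ref{couple} give $g=\frac12\log n+O_P(\log_2n)$. For small $c$, Lemma \ref{link}(c) shows that $(g,\lambda)$ is attained w.h.p.\ with $\tau=\bar\tau$. Take $\alpha=\bar Y/P\pi_\psi=p_0+o_P(n^{-2/5})$, which lies in $I$ w.h.p. Then $\sqrt nPr=W_n(1)$ and $\|r\|_\infty=o_P(n^{-2/5})$. By Lemma \ref{replace}, both $\sqrt n\sd(r)$ and $W_n(r^\circ)$ equal $T_*+O_P\{(\log n)^{-1/2}\}$. Since $T_*=O_P(\sqrt{\log_2n})$, the lower bound follows from (\ref{quad}). In particular $\Lambda_n\to\infty$.

Now return to $\psi=\hat\psi$. On $E_n\cap\{|\lambda|\le1\}$, we have $\Lambda_n=O_P(1)$ by (\ref{upper}), (\ref{ridge}) and Lemma \ref{caps}(b). Since $\Lambda_n\to\infty$, it follows from (\ref{alt}) and Lemma \ref{link}(c) that w.h.p.
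\begin{equation}\label{where}
\tfrac14\log n<g<2\log n,\qquad 1<|\lambda|\le C(\log n)^\kappa .
\end{equation}
This forces $\hat\tau>0$, because $G_\tau(A)\le e^A$ for $\tau\le0$. Lemmas \ref{replace} and \ref{couple} and (\ref{upper}) now give the upper bound in (\ref{sandwich}). The other claims in (ii) follow from (\ref{where}), since $\min_K\pi_{\hat\psi}=1-e^{-g}$, $\hat b=g^{-1-\hat\tau}\lambda$ and $\|r\|_\infty=o_P(1)$. \eop

\begin{remark}\label{repair}\normalfont
Step 3 uses the assumption $A\bar\tau<1$ only to bound $g$. Hence, for any $A$ and $\bar\tau$, the $\chi^2_d$ limit is restored by adding the constraint $\pi_\psi(0)\le1-\varepsilon$ for a fixed $\varepsilon>0$, provided $\psi_0$ satisfies it.
\end{remark}

\section{Rate of divergence and limit law}\label{sec:law}

The rate depends on the shape of $K$. A \emph{flag} of a polytope $K$ is a chain of faces $F_0\subset\dots\subset F_{d-1}$ with $\dim F_j=j$. Let $\operatorname{fl}(K)$ be the number of flags, which is $2^dd!$ for a box, and put
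\[
\gamma_K=\frac{\operatorname{fl}(K)}{2^d\,d!}\cdot\frac1{2\pi}\Big(\frac d\pi\Big)^{(d-1)/2}.
\]
The same count governs floating bodies and random polytopes \cite{schutt,barany}, and we borrow the idea of decomposing by flags from that literature. We call $K$ \emph{strongly convex} if $|x-o|^2\le C\omega'(x-o)$ for all $x\in K$, all $o\in\partial K$ and all inner unit normals $\omega$ at $o$. Ellipsoids have this property.

\begin{theorem}[Limit law]\label{th2}
Assume \textbf{A1}--\textbf{A3} and $A\bar\tau\ge1$, and let $\kappa$ be given by (\ref{kappa}).
\begin{enumerate}
\item[(i)] If $K$ is a polytope, then for every $z\in\mathbb R$,
\[
\mathbb P\{\Lambda_n-2d\log_3n-(d-1)\log_4n\le z\}\longrightarrow\exp(-\gamma_K\kappa^de^{-z/2}).
\]
\item[(ii)] If $d\ge2$ and $K$ is strongly convex, then $\Lambda_n/\log_2n\to(d-1)\kappa$ in probability.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{th2}.}
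Let $M(R)=\max_{|\lambda|\le R}W(u_\lambda)$, and put $h_L=\{2d\log L+(d-1)\log_2L+z\}^{1/2}$. We first show that, as $R\to\infty$,
\begin{align}
\mathbb P\{M(R)\le h_{\log R}\}&\to\exp(-\gamma_Ke^{-z/2})&&\text{in case (i)},\label{gp}\\
M(R)/\sqrt{\log R}&\to\sqrt{d-1}\ \text{ in probability}&&\text{in case (ii)}.\label{gs}
\end{align}

\noindent\textit{Step 1: coordinates attached to a flag.} For each proper face $F$ of the polytope, fix a vector $\nu_F$ such that $\nu_F'x$ is minimized over $K$ exactly on $F$. For a flag $\F$, write $\nu_j=\nu_{F_{j-1}}$ and $y_j=t_{\nu_j}$, $j=1,\dots,d$. As $\F$ varies, the cones generated by $\nu_1,\dots,\nu_d$ cover $\mathbb R^d$, since they form a barycentric subdivision of the normal fan. Checking at the vertices shows that
\begin{equation}\label{order}
0\le y_{j+1}\le Cy_j\quad\text{on }K.
\end{equation}
Let $o_0,\dots,o_d$ be the centroids of $F_0,\dots,F_{d-1},K$, and let $K_\F$ be their convex hull. The simplices $K_\F$ form the barycentric subdivision of $K$, so their interiors are disjoint.

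We have $y_j(o_k)=0$ for $k<j$ and $y_j(o_k)>0$ for $k\ge j$. Hence the $y_j$ are affine coordinates with origin $o_0$. For $k\ge1$, the $k$th barycentric coordinate of $K_\F$ is a positive multiple of $y_k$ plus a linear combination of $y_{k+1},\dots,y_d$. So, for some $\varepsilon>0$,
\begin{equation}\label{inside}
\{0\le y_1\le\varepsilon,\ 0\le y_{j+1}\le\varepsilon y_j\text{ for }j<d\}\subset K_\F .
\end{equation}

Parametrize the cone of $\F$ by
\[
\lambda(s)=\sum_j\ell_j\nu_j,\qquad \ell_j=e^{s_j}-e^{s_{j-1}},\qquad 0=s_0\le s_1\le\dots\le s_d .
\]
Then $t=\sum_j\ell_jy_j$ and $1+|\lambda(s)|\asymp e^{s_d}$. Let $\Delta=\{0\le s_1\le\dots\le s_d\le1\}$ and
\[
\tilde M(L)=\max_\F\max_{s\in L\Delta}W(u_{\lambda(s)}).
\]
We have $\tilde M(\log R-C)\le M(R)\le\tilde M(\log R+C)$. To prove (\ref{gp}), it is therefore enough to find the limit of $\mathbb P\{\tilde M(L)\le h_L\}$.

\medskip\noindent\textit{Step 2: the boundary layer.} Set $y_{d+1}=0$. By (\ref{order}), on $K$,
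\[
|\partial t/\partial s_j|=e^{s_j}|y_j-y_{j+1}|\le C(1+\ell_1+\dots+\ell_j)y_j\le C(1+t).
\]
Lemma \ref{caps}(a) then gives $\|\partial u_{\lambda(s)}/\partial s_j\|\le C\|(1+t)u_{\lambda(s)}\|\le C$. Let
\[
D_L=\{s\in L\Delta:s_j-s_{j-1}\ge\sqrt L\text{ for }j=1,\dots,d\},
\]
which is a translate of $(L-d\sqrt L)\Delta$. The set $L\Delta\setminus D_L$ is covered by $O(L^{d-1/2})$ unit cubes. By \textbf{G2}, the maximum over this set exceeds $h_L$ with probability at most $CL^{-1/2}e^{Ch_L}$, which tends to zero.

\medskip\noindent\textit{Step 3: independent stationary fields.} Let $J=|\det(\nu_1,\dots,\nu_d)|$, and define on $\mathbb R^d$
\[
v_s(x)=J^{1/2}\prod_j(2e^{s_j})^{1/2}\exp(-e^{s_j}y_j)1_{\{y_j\ge0\}}.
\]
Under the density $v_s^2$, the $y_j$ are independent exponential variables with rates $2e^{s_j}$. Also
\begin{equation}\label{sech}
\int v_sv_{\tilde s}\,dx=\prod_j\operatorname{sech}\{(s_j-\tilde s_j)/2\}.
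\end{equation}
Let $s\in D_L$. By (\ref{inside}), $v_s^2$ puts mass $O(e^{-\sqrt L})$ outside $K_\F$. Moreover $\int|x-o_0|^2v_s^2\,dx=O(e^{-2\sqrt L})$. The function $u_{\lambda(s)}\sqrt f$ is the normalization in $L^2(dx)$ of $v_{\tilde s}\sqrt{f/f(o_0)}$, where $\tilde s_j=\log\ell_j=s_j+O(e^{-\sqrt L})$. Since $\sqrt f$ is Lipschitz on $K$, we obtain
\begin{equation}\label{close}
\|u_{\lambda(s)}\sqrt f-v_s1_{K_\F}\|_{L^2(dx)}+\|v_s1_{K_\F^c}\|_{L^2(dx)}\le Ce^{-\sqrt L/2}.
\end{equation}

Represent $W(v)=\int v\sqrt f\,dB$ with a white noise $B$. Take further independent white noises $B_\F$, and set
\[
Z_\F(s)=\int_{K_\F}v_s\,dB+\int_{K_\F^c}v_s\,dB_\F .
\]
The fields $Z_\F$ are independent and stationary, with covariance (\ref{sech}). By (\ref{close}), the Lipschitz bound of Step 2 and \textbf{G1},
\[
\max_{s\in D_L}|W(u_{\lambda(s)})-Z_\F(s)|=O_P(Le^{-\sqrt L/2})=o_P(1/h_L).
\]

We now use the classical limit theorem for maxima of homogeneous Gaussian fields \cite[Section 14]{piterbarg}. Let $Z$ be a smooth centered stationary Gaussian field on $\mathbb R^d$. Suppose that its covariance is $1-\frac12s'\Gamma s+o(|s|^2)$ at $0$ with $\Gamma$ positive definite, is less than one elsewhere, and is $o(1/\log|s|)$ at infinity. If $L,h\to\infty$ and
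\[
\operatorname{vol}(L\Delta)(\det\Gamma)^{1/2}(2\pi)^{-(d+1)/2}h^{d-1}e^{-h^2/2}\to\zeta\in(0,\infty),
\]
then $\mathbb P(\max_{L\Delta}Z\le h)\to e^{-\zeta}$.

In our case $\Gamma$ is one quarter of the identity matrix, $\operatorname{vol}(D_L)\sim L^d/d!$, and
\[
h_L^{d-1}e^{-h_L^2/2}\sim(2d)^{(d-1)/2}L^{-d}e^{-z/2}.
\]
Each flag thus has $\zeta=\gamma_Ke^{-z/2}/\operatorname{fl}(K)$. Independence of the $Z_\F$ proves (\ref{gp}).

\medskip\noindent\textit{Step 4: strongly convex supports.} Let $o$ be the zero of $t_\lambda$ in $K$, so that $|x-o|^2\le Ct_\lambda(x)/|\lambda|$. By Lemma \ref{caps}(a), the derivative of $\lambda\mapsto u_\lambda$ in any unit direction has norm at most $\||x-o|u_\lambda\|\le C|\lambda|^{-1/2}$. In the radial direction its norm is at most $\|t_\lambda u_\lambda\|/|\lambda|\le C/|\lambda|$.

Cut each shell $2^k\le|\lambda|\le2^{k+1}$ into $O(2^{k(d-1)/2})$ sectors of angular radius $2^{-k/2}$. After rescaling, each sector indexes a $C$-Lipschitz process on a subset of the unit cube, and so does the ball $|\lambda|\le1$. There are $O(R^{(d-1)/2})$ pieces in all, so \textbf{G2} gives $M(R)\le\sqrt{(d-1)\log R}+O_P(1)$.

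For the lower bound, fix $\varepsilon\in(0,1/2)$. Choose $N\ge cR^{(d-1)(1/2-\varepsilon)}$ points of $\partial K$ at mutual distances at least $R^{-1/2+\varepsilon}$, with inner unit normals $\omega_i$. For $i\ne j$, strong convexity gives $t_{R\omega_i}+t_{R\omega_j}\ge cR^{2\varepsilon}$ on $K$. Hence
\[
P(u_{R\omega_i}u_{R\omega_j})\le CR^d\exp(-cR^{2\varepsilon})\to0 .
\]
Slepian's inequality gives $M(R)\ge\{1-o_P(1)\}\sqrt{2\log N}$. Letting $\varepsilon\to0$ proves (\ref{gs}).

\medskip\noindent\textit{Step 5: conclusion.} Let $\rho=(\log R)^2$. In both cases, (\ref{gp}) or (\ref{gs}) shows that $M(\rho)=o_P\{M(R)\}$. By (\ref{center}),
\[
T(\rho)\le CM(\rho)_++C|W(1)|=o_P\{M(R)\}.
\]
Uniformly on $\rho\le|\lambda|\le R$, \textbf{G1} gives $W(u_\lambda)=O_P(\sqrt{\log R})$, and (\ref{center}) then gives $W(w_\lambda)-W(u_\lambda)=O_P(1/\log R)$. It follows that $T(R)^2=M(R)^2+o_P(1)$.

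By Lemma \ref{couple}, each side of (\ref{sandwich}) is thus distributed as $M(R_n)^2+o_P(1)$ for a sequence with $\log R_n=\kappa\log_2n+O(1)$. With (\ref{gs}), this proves (ii). For (i), note that
\[
2d\log_2R_n+(d-1)\log_3R_n=2d\log_3n+(d-1)\log_4n+2d\log\kappa+o(1).
\]
By (\ref{gp}), both sides of (\ref{sandwich}) have the stated limit law, and so does $\Lambda_n$. \eop

\begin{remark}\label{origin}\normalfont
When $A\bar\tau>1$, both theorems hold for any convex body $K$ of the stated type, wherever the origin lies. In that case the position of the origin was used only to bound $g$ for $\tau\le0$, and $g\le e^{A+C}$ serves equally well.
\end{remark}

\section{Application: the published dengue fit}\label{sec:dengue}

For $n=515$ subjects with Weight as the covariate, \cite{source} reports $\hat a=1.5379$, $\hat b=-0.1003$ and $\hat\tau=4.278$. Since $\hat a\hat\tau\approx6.58$, every parameter set of the form \textbf{A2} that contains this estimate has $A\bar\tau>1$. By Remark \ref{origin}, it does not matter that Weight is uncentered. The fit also uses the plateau of the link: a susceptible subject has fitted infection probability exactly one at all weights up to
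\[
(1.5379-1/4.278)/0.1003\approx13.0\text{ kg}.
\]

We have not reanalyzed the data, and our results do not say that Weight has no effect. They show that, with Weight treated as continuous, a chi-square calibration of the likelihood ratio on such a parameter set is asymptotically invalid. The convergence in Theorem \ref{th2} is presumably very slow, and we make no claim about its accuracy at $n=515$. Under $H_0$ the responses are independent of the covariates, so permuting them gives a valid test at every sample size.

\section{Discussion and perspectives}\label{sec:discussion}

We have determined the null behavior of the likelihood ratio in the zero-inflated GEV model with a constant immune fraction. The chi-square limit holds exactly when $A\bar\tau<1$, that is, when no parameter makes every susceptible subject infected with certainty. Otherwise the maximum likelihood estimator approaches such parameters, however far the true one is from them. Compactness, infinite differentiability and bounded likelihood ratios therefore do not ensure tightness, and smoothness cannot replace analyticity in results such as those of \cite{watanabe}.

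Some questions remain open. We have not treated an immune probability that depends on covariates, nor the test of a single slope when other slopes are nonzero. For strongly convex supports we obtained only the first-order term, and it would be of interest to find the limit law and its dependence on the curvature of the boundary.

\end{document}
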